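# Restructuring Probabilistic Circuits Is Hard Even When the Result Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restructuring a probabilistic circuit (PC) means representing its distribution on a different vtree. The result can be exponentially large, so the best one can ask for is an algorithm that is efficient whenever a small result exists. Such algorithms are known for decision diagrams. We prove that none exists for PCs unless P = NP. Given a deterministic PC of size at most $s$ on a linear vtree, it is NP-hard to distinguish whether its distribution has size at most $s$ on *every* vtree or needs size $2^{s^{\Omega(1)}}$ on a given linear vtree. We then show that the vtrees on which one distribution is tractable can reproduce the connectivity of the solutions of any 3-CNF formula. In particular, two polynomial-size hidden Markov models can represent the same distribution on $n$ variables while every sequence of rotations between their vtrees passes through size $2^{\Omega(n)}$. Deciding whether a tractable sequence exists is PSPACE-hard. The lower bounds hold even if only the support must be preserved, and they disappear if negative weights are allowed.

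## 1 INTRODUCTION

Probabilistic circuits (PCs) describe high-dimensional distributions by graphs of sums and products, and they answer many inference queries exactly (Darwiche, 2003; Poon and Domingos, 2011). Which queries are tractable depends on structure. For example, two PCs can be multiplied efficiently when they split their variables according to the same *vtree* (Vergari et al., 2021).

Zhang et al. (2025) therefore proposed *restructuring*: train a PC on one vtree and convert it to another when a query requires it. The exponent in their size bound depends only on the two vtrees. They left the optimality of their algorithm open, and asked more broadly when structured circuits are linked by tractable transformations.

Some conversions are expensive simply because every correct output is large (Pipatsrisawat and Darwiche, 2010). In the case that matters for applications, the distribution does have a small circuit on the target vtree. This case raises two questions.

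First, can a small circuit be *found*? For ordered binary decision diagrams (OBDDs) and tree decision diagrams, restructuring takes time polynomial in the input and the smallest output (Savický and Wegener, 1997; Berkholz et al., 2026).

Second, can the target be *reached in small steps*? One could alternate local changes of the vtree with compression, as decision diagram packages do (Rudell, 1993; Choi and Darwiche, 2013). Even with perfect compression, this needs a path of vtrees on which the distribution stays small.

We answer both questions negatively. Our contributions are as follows.

1. It is NP-hard to distinguish polynomial from exponential size on the target vtree. Hence no restructuring algorithm is polynomial in its input and smallest output unless P = NP (Section 3).
2. The tractable vtrees of a distribution can have the connectivity of an arbitrary 3-CNF solution graph. This gives strongly exponential barriers, exponentially long shortest paths, and PSPACE-hardness (Section 4).
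3. Nonnegativity causes both phenomena. All our distributions have small, efficiently computable circuits on every vtree once negative weights are allowed.

## 2 PROBABILISTIC CIRCUITS

**Notation.** All variables have finite domains, and $[m]=\{1,\dots,m\}$. We write $\mathbb 1[\cdot]$ for an indicator. A set *splits* another set if it contains some but not all of its elements.

**Definition 2.1 (Vtree).** A vtree is a rooted binary tree whose leaves are the variables. The *scope* $\mathbf X_v$ of a node $v$ is the set of variables below it. In the *linear* vtree of a variable order, the scopes are the single variables and the suffixes of the order.

**Definition 2.2 (Structured PC).** A PC on a vtree $V$ is a rooted directed acyclic graph whose nodes are placed at the nodes of $V$.

- A leaf of $V$ holds nonnegative functions of its variable.
- An inner node $v$ holds product nodes and sum nodes. A product node multiplies one sum or leaf node from each child of $v$. A sum node is a nonnegative combination of product nodes at $v$.

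The output is a sum node at the root, and the size is the number of edges. A PC is *deterministic* if the children of each sum node have disjoint supports. A *signed circuit* may also use negative numbers.

PCs on linear vtrees are hidden Markov models (HMMs) with position-dependent parameters. We work with unnormalized functions, since a nonzero PC can be normalized bottom-up without increasing its size.

Let $\mathrm{size}(f,V)$ be the least size of a PC for $f$ on $V$. Let $\mathrm{size}^*(f,V)\le\mathrm{size}(f,V)$ be the least size of a PC on $V$ with the same support as $f$. Our upper bounds concern $\mathrm{size}$ and our lower bounds concern $\mathrm{size}^*$. We use two standard facts.

**Proposition 2.3 (Summaries).** *Let $V$ have $n$ leaves. Suppose that each node $v$ gives every assignment of $\mathbf X_v$ one of at most $h$ summaries, and that the summary at an inner node is determined by those at its children. Then every $f\ge0$ determined by the root summary has a deterministic PC of size $O(nh^2)$ on $V$.*

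*Proof.* Compute the indicator of each summary as a sum of products, one for each pair of child summaries that yields it. At the root, weight each product by the corresponding value of $f$. ∎

Thus on *every* vtree, a nonnegative function of $k$ linear forms over $\mathbb F_q$ has size $O(nq^{2k})$, and a nonnegative function of a constant number of conjunctions has size $O(n)$. Circuits on the same vtree are added by merging their roots.

**Proposition 2.4 (Cuts).** *Let $f$ have a PC of size $S$ on $V$. Delete $t$ edges of $V$, and call the variable sets of the resulting components* pieces. *For any division of the pieces between two sides, the support of $f$ is a union of at most $S^t$ rectangles across that division.*

*Proof.* Expand the circuit by choosing one child at each sum node that is reached. Each term uses exactly one sum or leaf node at every vtree node. Group the terms by the nodes used at the lower ends of the deleted edges. There are at most $S^t$ groups. Within a group, the choices in different components are independent, so the group sums to a product of nonnegative functions of the pieces. ∎

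## 3 OUTPUT-SENSITIVE RESTRUCTURING

We reduce from positive one-in-three SAT, which is NP-complete (Schaefer, 1978). An instance is a list of triples of Boolean variables. It is satisfiable if some assignment makes exactly one variable in each triple true.

**Theorem 3.1.** *There are a constant $c>0$ and a deterministic polynomial-time algorithm that map an instance $F$ to an integer $s=|F|^{O(1)}$ and a deterministic PC of size at most $s$. The PC has Boolean variables, lies on the linear vtree of the order $X_1,Y_1,\dots,X_n,Y_n$, and computes a function $f$ with the following properties.*

1. *If $F$ is satisfiable, then $\mathrm{size}(f,W)\le s$ for every vtree $W$.*
2. *If $F$ is unsatisfiable, then $\mathrm{size}^*(f,W)\ge2^{s^c}$ for every vtree $W$ in which $\{Y_1,\dots,Y_n\}$ is a scope.*
3. *In both cases, a signed circuit for $f$ of size at most $s$ on any given vtree can be computed in polynomial time.*

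The function $f$ will count how often a special vector $t$ occurs in a list of vectors, the rest of which are noise. A satisfying assignment gives one linear form that is large on $t$ and small on the noise. The count can then be read from a running sum, in any variable order. When there is no satisfying assignment, we show that no small circuit of any form can replace this sum.

Throughout, $N$ is the number of variables of $F$. By adding unused variables, we assume that $N$ is sufficiently large.

### 3.1 From Formulas to Noise

We begin with a linear code in which satisfying assignments are sparse and all other relevant vectors are dense. For $\beta\in\mathbb F_q^{P\times\Sigma}$, the *block* of $z\in P$ is the restriction of $\beta$ to $\{z\}\times\Sigma$.

**Proposition 3.2.** *Given $F$, a prime $q\ge3$ and an integer $K\ge1$, one can compute in time $\mathrm{poly}(N,q,K)$ sets $P,\Sigma$, a subspace $\mathcal L\subseteq\mathbb F_q^{P\times\Sigma}$ and a linear form $\lambda$ on $\mathcal L$ such that:*

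1. *If $F$ is satisfiable, some $\beta\in\mathcal L$ with $\lambda(\beta)=1$ has entries in $\{0,1\}$ and exactly $N$ ones in each block.*
2. *If $F$ is unsatisfiable, every $\beta\in\mathcal L$ with $\lambda(\beta)\ne0$ has more than $K$ nonzero entries in each of at least half of its blocks.*

The proof is in the Appendix, and Section 5 credits the encoding. Set $\theta=2N^2+1$ and choose a prime $q$ with $(N+1)\theta\le q\le2(N+1)\theta$.

**Proposition 3.3.** *One can compute in polynomial time a space $G=\mathbb F_q^d$, an explicitly listed distribution $\nu$ on $G$ with $\nu(0)\ge1/2$, and a vector $t\notin\operatorname{supp}\nu$ such that:*

1. *If $F$ is satisfiable, some linear form $\beta$ on $G$ has $\beta(t)=\theta$ and $\beta(e)\in\{-N,\dots,N\}$ for all $e\in\operatorname{supp}\nu$.*
2. *If $F$ is unsatisfiable, every character $\chi$ of $G$ with $\chi(t)\neq1$ has $\operatorname{Re}\mathbb E_{e\sim\nu}\chi(e)\le1-\gamma$, where $\gamma=\Omega(1/\log N)$ and $\gamma\le1$.*

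*Proof.* Apply Proposition 3.2 with $K=q^2$. Let $G$ be the dual space of $\mathcal L$, so that the linear forms on $G$ are the elements of $\mathcal L$. Put $t=\theta\lambda$ and $J=\lceil\log_2(32|\Sigma|)\rceil$.

With probability $1/2$, the distribution $\nu$ returns $0$. Otherwise it chooses $z\in P$ and $j\in[J]$ uniformly. It then chooses 4-wise independent $e_\xi\in\{-1,0,1\}$ for $\xi\in\Sigma$, with $\Pr[e_\xi=1]=\Pr[e_\xi=-1]=2^{-j-1}$, and returns the map $\beta\mapsto\sum_\xi e_\xi\beta_{z,\xi}$. The $e_\xi$ can be read from the values of a random polynomial of degree at most three over $\mathbb F_{2^{J+1}}$, so the sample space has polynomial size. Property 1 is immediate.

For Property 2, write $\chi(g)=\exp(2\pi\mathrm i\,\beta(g)/q)$, where $\lambda(\beta)\ne0$. Consider a block $z$ with more than $q^2$ nonzero entries, and represent its entries by integers in $(-q/2,q/2)$. Then $1<\sum_\xi\beta_{z,\xi}^2/q^2\le|\Sigma|/4$. Hence for some $j\in[J]$,
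$$v:=2^{-j}\sum_\xi\beta_{z,\xi}^2/q^2\in(1/256,\,1/128].$$
For these $z$ and $j$, the variable $Z=\sum_\xi e_\xi\beta_{z,\xi}/q$ has $\mathbb EZ^2=v$ and $\mathbb EZ^4\le v/4+3v^2$. Since $\cos y\le1-y^2/2+y^4/24$ for all real $y$,
$$\mathbb E\cos(2\pi Z)\le1-2\pi^2v+\tfrac23\pi^4\left(v/4+3v^2\right)\le1-v.$$
At least half of the blocks qualify, so we may take $\gamma=1/(1024J)$.

Finally, if $t\in\operatorname{supp}\nu$, then $F$ is unsatisfiable by Property 1. In that case, output instead $G=\mathbb F_q$, $t=1$, and the equal mixture of $0$ and the uniform distribution on $\mathbb F_q\setminus\{1\}$. This satisfies Property 2 with $\gamma=1/4$. ∎

### 3.2 The Input Circuit

Let $\Gamma=\operatorname{supp}\nu\cup\{t\}$. We choose coordinates on $G$ so that the projection $\eta$ onto the last $k$ coordinates is injective on $\Gamma$, with $q^k\le q|\Gamma|^2$. To do so, note that a random linear form fails to separate a given pair with probability $1/q$. By conditional expectations, we can repeatedly find a form that leaves at most a $1/q$ fraction of the remaining pairs unseparated. These forms are linearly independent, and we extend them to a basis.

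The variables $\mathbf X$ encode vectors $a_1,\dots,a_N\in G$. The vectors are listed in order, coordinate by coordinate, and each coordinate is a binary number of $\lceil\log_2q\rceil$ bits read modulo $q$. The variables $\mathbf Y$ encode $b_1,\dots,b_N$ in the same way. Put $\Delta_i=b_i-a_i$ and define
$$\varphi_i=\mathbb 1[\eta(\Delta_i)=\eta(t)],$$
$$B_{i,j}=\mathbb 1[\text{no }g\in\Gamma\text{ has }\eta(g)=\eta(\Delta_i)\text{ and }g_j=\Delta_{i,j}].$$
Let $B_i=\sum_{j\le d}B_{i,j}$ and $B=\sum_iB_i$. By injectivity, $B_i=0$ exactly when $\Delta_i\in\Gamma$, and in that case $\varphi_i=\mathbb 1[\Delta_i=t]$. With $M=N(N+1)$, our function is
$$f=\Big(\sum_{i=1}^N\varphi_i-1\Big)^2+M^2B.\tag{1}$$

Read the order $X_1,Y_1,\dots,X_n,Y_n$ backwards, so that $\eta(\Delta_i)$ is seen before the other coordinates of $\Delta_i$. To evaluate $f$, it suffices to keep the two running totals in (1), the part of the current $\eta(\Delta_i)$ read so far, and the partial value of the current coordinate. There are polynomially many such summaries, so Proposition 2.3 gives the required deterministic PC in polynomial time.

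Call a function *local* if it depends on at most $2k+3$ linear forms over $\mathbb F_q$ in the input bits. Since $q^k$ is polynomial, nonnegative local functions have polynomial-size PCs on every vtree. Expanding (1) gives an explicit signed combination of such functions, which will prove Part 3 of the theorem.

### 3.3 Satisfiable Formulas

The running sum computes the count only when $B=0$. To represent $f$ exactly, we must absorb its errors into the penalty $M^2B$ without subtraction.

**Proposition 3.4.** *If $F$ is satisfiable, then $f$ is a sum of polynomially many nonnegative local functions.*

*Proof.* Take $\beta$ from Proposition 3.3, write $\beta(g)=\sum_j\beta_jg_j$, and put $\sigma_i=\sum_{l\le i}\beta(\Delta_l)$. The residues $\theta u+v$ with $0\le u\le N$ and $|v|\le N^2$ are distinct modulo $q$. Let $u_i=u$ if $\sigma_i$ has this form, and $u_i=0$ otherwise.

We use two kinds of failure indicators.

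- $E_{i,j}$ indicates that no $g\in\Gamma$ has both $\eta(g)=\eta(\Delta_i)$ and $\sum_{l\le j}\beta_lg_l=\sum_{l\le j}\beta_l\Delta_{i,l}$. We set $E_{i,0}=0$ and $E_i=E_{i,d}$.
- $O_i$ indicates that $\sigma_i$ is not of the form $\theta u+v$ with $0\le u\le i$ and $|v|\le iN$. In particular, $O_0=0$.

Injectivity of $\eta$ on $\Gamma$ gives $E_{i,j}\le E_{i,j-1}+B_{i,j}$.

Put $D_i=O_{i-1}+E_i$ and $\varepsilon_i=\varphi_i+u_{i-1}-u_i$. If $D_i=0$, then $\sigma_i-\sigma_{i-1}=\beta(g)$ for some $g\in\Gamma$ with $\varphi_i=\mathbb 1[g=t]$. Proposition 3.3 then gives $O_i=0$ and $\varepsilon_i=0$. Therefore
$$O_i\le D_i,\qquad|\varepsilon_i|\le(N+1)D_i.$$
Telescoping yields
$$B-D_i=\sum_{l>i}\sum_jB_{l,j}+\sum_{l\le i}\sum_j\big(E_{l,j-1}+B_{l,j}-E_{l,j}\big)+\sum_{l<i}(D_l-O_l).\tag{2}$$
Every summand in (2) is nonnegative and depends on at most $k+2$ linear forms.

Let $\psi_0=u_N-2$ and $\psi_j=\varphi_j$ for $j\in[N]$. Since $\sum_i\varepsilon_i=\sum_i\varphi_i-u_N$, factoring a difference of squares gives
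$$\Big(\sum_i\varphi_i-1\Big)^2-(u_N-1)^2=\sum_{i=1}^N\sum_{j=0}^N\varepsilon_i\psi_j.$$
The right side has $M$ terms, and $|\varepsilon_i\psi_j|\le MD_i$. Consequently
$$f=(u_N-1)^2+\sum_{i=1}^N\sum_{j=0}^N\Big[(\varepsilon_i\psi_j+MD_i)+M(B-D_i)\Big].$$
The first term depends only on $\sigma_N$. Each $\varepsilon_i\psi_j+MD_i$ is nonnegative and depends only on $\sigma_{i-1}$, $\sigma_i$, $\eta(\Delta_i)$, and one of $\eta(\Delta_j)$ and $\sigma_N$. Equation (2) handles the remaining terms. ∎

### 3.4 Unsatisfiable Formulas

Let $\mu$ be the distribution on pairs $(a,b)\in G^N\times G^N$ in which $a$ is uniform and the $\Delta_i$ are drawn independently from $\nu$. Then $f=1$ on the support of $\mu$.

Call a pair *forbidden* if one $\Delta_i$ equals $t$ and all the others lie in $\operatorname{supp}\nu$. Then $f=0$ on forbidden pairs.

**Proposition 3.5.** *If $F$ is unsatisfiable, every rectangle $R$ without forbidden pairs has $\mu(R)\le\exp(-\gamma N/56)$.*

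*Proof.* Assume $\mu(R)=\exp(-\delta N)>0$ and let $\rho=\mu(\cdot\mid R)$. Then $\mathrm{KL}(\rho\|\mu)=\delta N$. Write $\omega_i=(a_{<i},b_{>i})$.

Apply the chain rule in the order $b,a_1,\dots,a_N$, and use convexity to drop the conditioning on $b_{<i}$. This gives
$$\sum_i\mathbb E_\rho\,\mathrm{KL}\big(\rho(a_i\mid\omega_i,b_i)\,\big\|\,\mu(a_i\mid b_i)\big)\le\delta N.$$
The order $a,b_N,\dots,b_1$ gives the same bound with $a_i$ and $b_i$ exchanged. Hence we can fix $i$ and a value of $\omega_i$ such that the conditional law $\tau(x,y)$ of $(a_i,b_i)$, with marginals $\tau_1$ and $\tau_2$, satisfies
$$\mathrm{KL}\big(\tau\,\big\|\,\tau_1(x)\nu(y-x)\big)+\mathrm{KL}\big(\tau\,\big\|\,\tau_2(y)\nu(y-x)\big)\le2\delta.$$

Consider the unit vectors $g_1=\sqrt{\tau_1}$ and $g_2=\sqrt{\tau_2}$ in $\ell_2(G)$, and let $T_eg(x)=g(x+e)$. The inequality $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$ and the triangle inequality give
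$$\mathbb E_{e\sim\nu}\|g_1-T_eg_2\|^2\le4\delta.$$
Since $\nu(0)\ge1/2$, we get $\|g_1-g_2\|^2\le8\delta$, and then $\mathbb E_e\|g_2-T_eg_2\|^2\le24\delta$. By Parseval's identity and Proposition 3.3,
$$\|g_2-T_tg_2\|^2\le4\sum_{\chi(t)\ne1}|\hat g_2(\chi)|^2\le\frac2\gamma\,\mathbb E_e\|g_2-T_eg_2\|^2\le\frac{48\delta}\gamma.$$

On the other hand, $g_1$ and $T_tg_2$ have disjoint supports. Otherwise, there would be $(a,b)$ and $(a',b')$ in the support of $\rho$, both with the fixed value of $\omega_i$, such that $b'_i-a_i=t$. The pair $(a,b')$ lies in $R$. It agrees with $(a',b')$ before position $i$ and with $(a,b)$ after position $i$, so it would be forbidden.

Thus $2=\|g_1-T_tg_2\|^2\le2(8\delta+48\delta/\gamma)$, which implies $\delta\ge\gamma/56$. ∎

*Proof of Theorem 3.1.* Let $s$ be a fixed power of $N$ that exceeds all the size bounds in Sections 3.2 and 3.3. This gives the input circuit and Parts 1 and 3.

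For Part 2, fix one binary encoding of each residue. Apply Proposition 2.4 to the edge above the scope $\mathbf Y$. The support of $\mu$ is then covered by at most $\mathrm{size}^*(f,W)$ rectangles without forbidden pairs. Proposition 3.5 gives $\mathrm{size}^*(f,W)\ge2^{\Omega(N/\log N)}\ge2^{s^c}$ for a suitable constant $c$. ∎

### 3.5 Corollaries

**Corollary 3.6.** *Unless P = NP, no algorithm converts a PC $\mathscr A$ to a target vtree $W$ in time polynomial in $\sigma=|\mathscr A|+\mathrm{size}(p_{\mathscr A},W)$. Under the Exponential Time Hypothesis, none does so in time $2^{\sigma^{o(1)}}$. Both statements hold even if $\mathscr A$ is deterministic, both vtrees are linear, and the output need only have the correct support.*

*Proof.* Use the target order $X_1,\dots,X_n,Y_n,\dots,Y_1$, and run the algorithm for the time allowed when $\sigma\le2s$. If $F$ is satisfiable, it halts. If $F$ is unsatisfiable and large enough, it has no time to write a correct output. ∎

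**Remark 3.7.** Every scope of both vtrees is an interval of the order used in this proof. The hardness therefore holds within the *contiguous* circuits of Zhang et al. (2025).

**Corollary 3.8.** *Given a signed circuit of size at most $s$ that computes a distribution on a linear vtree, it is NP-hard to distinguish whether the distribution has an HMM of size at most $s$ in the same order or needs size $2^{s^c}$.*

*Proof.* Apply Part 3 of Theorem 3.1 to the target vtree. ∎

## 4 THE SPACE OF TRACTABLE VTREES

We now set computation aside and ask whether a path of small circuits exists at all. A *rotation* replaces a subtree $((A,B),C)$ by $(A,(B,C))$, or conversely. A *swap* exchanges two siblings. We also allow larger steps.

**Definition 4.1 (Step Cost).** Let $\kappa(U,U')$ be the least $\kappa\ge1$ such that each scope of $U'$ can be separated from its complement by deleting at most $\kappa$ edges of $U$. The *cost* of the step from $U$ to $U'$ is $\mathrm{size}^*(f,U)^{\kappa(U,U')}$.

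Rotations and swaps have $\kappa\le2$. A valid labelling of cardinality $M'$, in the sense of Zhang et al. (2025), separates each scope with at most $M'$ vtree nodes, so $\kappa\le3M'$. A sequence of steps thus covers repeated use of their algorithm, with optimal compression granted after each use.

Signed circuits meet no obstacle. The following fact uses only standard rank arguments and is proved in the Appendix.

**Proposition 4.2.** *If $f$ has signed circuits of size at most $S$ on $V$ and on $W$, then $O(n^2)$ rotations and swaps lead from $V$ to $W$ through vtrees on which $f$ has signed circuits of size $nS^{O(1)}$.*

For PCs, the paths can be as complicated as those in the *solution graph* of a formula. This graph joins two satisfying assignments when they differ in one variable. Below, each clause has at most three literals, on distinct variables.

**Theorem 4.3.** *There are constants $D,c>0$ with the following property. For every 3-CNF $F$ with $N$ variables and $k$ clauses, and every perfect square $m\ge4$, there are a function $f\ge0$ on $n=DNk^2m$ four-valued variables and linear vtrees $V_\alpha$, $\alpha\in\{0,1\}^N$, such that for all solutions $\alpha,\alpha'$ of $F$:*

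1. *A PC for $f$ on $V_\alpha$ of size $O(n^3)$ can be computed in polynomial time. So can a signed circuit of size $O(n^3)$ on any vtree.*
2. *If $\alpha$ and $\alpha'$ are connected in the solution graph, then rotations and swaps lead from $V_\alpha$ to $V_{\alpha'}$ through vtrees $U$ with $\mathrm{size}(f,U)=O(n^3)$.*
3. *If $L\ge1$ steps, each of cost less than $2^{cm/(Nk^2)}$, lead from $V_\alpha$ to $V_{\alpha'}$, then $\alpha$ and $\alpha'$ have distance at most $NL$ in the solution graph.*

### 4.1 Encoding Assignments as Vtrees

Each formula variable becomes a sparse grid. A vtree can keep the rows together or the columns together, but not both. Each clause becomes a function that is small as soon as one of its grids has the right orientation.

Fix a $D$-regular bipartite multigraph $H$ on $[m]\sqcup[m]$ such that all sets $R$ of left vertices and $S$ of right vertices satisfy
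$$\big|\,e(R,S)-D|R||S|/m\,\big|\le10^{-3}D\sqrt{|R||S|},\tag{3}$$
where $e(R,S)$ counts the edges between them. For square $m$, a constant power of the Margulis–Gabber–Galil expander gives such a graph, by the expander mixing lemma (Hoory et al., 2006).

The grid of a formula variable has one cell for each triple $(C,C',e)$, where $C,C'$ are clauses and $e=(i,i')$ is an edge of $H$. This cell lies in *row* $(C,i)$ and *column* $(C',i')$. Each cell is a single circuit variable consisting of a *row bit* and a *column bit*.

An occurrence of a literal $\ell$ in a clause $C$ has $m$ *lines* in the grid of its variable. They are the rows $(C,i)$ if $\ell$ is positive and the columns $(C,i)$ if $\ell$ is negative. Let $r_{C,\ell,i}$ be the conjunction of the row bits, respectively the column bits, along line $i$. Distinct lines use disjoint bits. Writing $\ell_C$ for the first literal of $C$, define
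$$Q_{C,\ell}=\Big(\sum_ir_{C,\ell,i}-1\Big)^2,$$
$$f=\sum_C\Big(Q_{C,\ell_C}+2m\sum_{\ell\in C}\sum_i\mathbb 1[r_{C,\ell_C,i}\ne r_{C,\ell,i}]\Big).$$
The order of $V_\alpha$ lists the grids one after another. Grid $j$ is listed row by row if $\alpha_j=1$ and column by column otherwise.

**Claim 4.4.** *Suppose that every clause has a literal such that each scope of $U$ splits at most one of its lines. Then $\mathrm{size}(f,U)=O(n^3)$.*

*Proof.* Let $\ell$ be such a literal of $C$. Summarize a scope by the number of true lines contained in it and the partial conjunction of the line it splits. Proposition 2.3 gives a PC of size $O(nm^2)$ for $Q_{C,\ell}$.

Abbreviate $r_i=r_{C,\ell_C,i}$ and $r'_i=r_{C,\ell,i}$. Then
$$Q_{C,\ell_C}+2m\sum_i\mathbb 1[r_i\ne r'_i]=Q_{C,\ell}+\sum_{i,j}\Big((r_i-r'_i)\big(r_j+r'_j-\tfrac2m\big)+2\cdot\mathbb 1[r_i\ne r'_i]\Big).$$
Each summand of the double sum is a nonnegative function of at most four conjunctions, as is each remaining penalty term of $C$. The total size is $O(km^2n)=O(n^3)$. ∎

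*Proof of Parts 1 and 2.* The claim applies to $V_\alpha$, because the lines of a true literal are disjoint intervals of the order. Its proof is constructive. Expanding the squares gives the signed circuits.

For Part 2, let two solutions differ only in variable $j$. Every clause then has a true literal on another variable. Reorder grid $j$ by adjacent transpositions, each of which takes at most two rotations and a swap. Throughout, each scope meets every other grid in a suffix or in at most one cell. The claim therefore applies to every intermediate vtree. ∎

### 4.2 Reading Assignments from Vtrees

Given a partition of the cells into pieces, call a literal occurrence *active* if at least $m/6$ of its lines meet at most three pieces each. An occurrence that is active in a partition is also active in every coarser partition.

**Claim 4.5.** *If every piece has at most $10^{-6}Dm$ cells, then no variable has both a positive and a negative active occurrence.*

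*Proof.* Suppose that such occurrences lie in clauses $C$ and $C'$. Identify the cells $(C,C',e)$ of their grid with the edges of $H$. Let $R$ and $S$ index the rows and columns of the two occurrences that meet at most three pieces. By (3), $e(R,S)\ge(1/36-10^{-3})Dm>0.026Dm$.

For a piece $A$, let $R_A\subseteq R$ and $S_A\subseteq S$ consist of the vertices incident to at least $10^{-3}D$ edges in $A$. Then $|R_A|\le10^{-3}m$, and both $\sum_A|R_A|$ and $\sum_A|S_A|$ are at most $3m$.

At most $0.006Dm$ edges between $R$ and $S$ have an endpoint outside $R_A\cup S_A$, where $A$ is the piece of the edge. By (3) and Cauchy–Schwarz, the other edges number at most
$$\sum_Ae(R_A,S_A)\le\frac Dm\sum_A|R_A||S_A|+10^{-3}D\sum_A\sqrt{|R_A||S_A|}\le0.006Dm.$$
Thus $e(R,S)\le0.012Dm$, a contradiction. ∎

We use the following theorem of Kaibel and Weltge (2015). If rectangles cover all pairs of disjoint subsets of a set $I$ and contain no pair with intersection of size one, then there are at least $1.5^{|I|}$ of them.

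**Claim 4.6.** *Suppose that after deleting $t$ edges of $U$, some clause $C$ has no active literal. Then $\mathrm{size}^*(f,U)^t\ge1.5^{5m/16}$.*

*Proof.* For at least $m/2$ indices $i$, line $i$ of every literal of $C$ meets at least four pieces. Assign the pieces to two sides uniformly and independently. For each such $i$, all these lines are split with probability at least $1-3/8$. Fix a division for which this happens on a set $I$ of at least $5m/16$ indices.

Given $a,b\subseteq I$, set the bits on the lines of $C$ with index $i$ to $\mathbb 1[i\in a]$ on the first side and to $\mathbb 1[i\in b]$ on the second. For every other clause, set the bits on its lines of index $1$ to one. Set all remaining bits to zero.

All penalties vanish, as do the squares of the other clauses. Hence $f=(|a\cap b|-1)^2$. Now apply Proposition 2.4 and the Kaibel–Weltge bound. ∎

*Proof of Part 3.* Take $c=10^{-8}$ and $t=2\cdot10^6Nk^2$. Let $U_0=V_\alpha,\dots,U_L=V_{\alpha'}$ be the given sequence. Every step costs at least $2$, so the hypothesis implies $m>50t$.

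Put $z=10^{-6}Dm$. In each $U_j$, repeatedly take a lowest node with more than $z$ remaining cells below it, and cut off its larger child. This deletes at most $2n/z=t$ edges and leaves a partition $\mathcal P_j$ into pieces of size at most $z$. By Claim 4.5, the assignments that make all its active literals true form a nonempty subcube $K_j$.

In $V_\alpha$, a deleted edge splits at most one line of any given true literal. So every true literal is active in $\mathcal P_0$. No false literal is active either. Indeed, in its grid the lines of the opposite orientation are intervals, so at least $m-t$ of those indexed by any fixed clause lie within single pieces. The proof of Claim 4.5 applies to them whether or not they belong to an occurrence. Hence $\alpha\in K_0$, and likewise $\alpha'\in K_L$.

Consider a step with $\kappa=\kappa(U_j,U_{j+1})$. Deleting at most $(\kappa+1)t$ edges of $U_j$ gives a partition that refines both $\mathcal P_j$ and $\mathcal P_{j+1}$. The bound on the cost implies
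$$\mathrm{size}^*(f,U_j)^{(\kappa+1)t}<2^{2tcm/(Nk^2)}=2^{0.04m}<1.5^{5m/16}.$$
By Claim 4.6, every clause has an active literal in this refinement. Its active literals therefore define a subcube of *solutions*, and this subcube contains both $K_j$ and $K_{j+1}$.

Choose one point in each $K_j$, starting with $\alpha$ and ending with $\alpha'$. Consecutive points lie in a common subcube of solutions, so their distance is at most $N$. ∎

### 4.3 Corollaries

**Corollary 4.7 (Barrier).** *For infinitely many $n$, two HMMs of size $O(n^3)$ represent the same distribution on $n$ variables, yet every sequence of steps between their vtrees contains a step of cost $2^{\Omega(n)}$. In particular, every sequence of rotations and swaps visits a vtree on which the distribution needs size $2^{\Omega(n)}$.*

*Proof.* The two solutions of $(z_1\vee z_2)\wedge(\neg z_1\vee\neg z_2)$ are not connected. ∎

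This is optimal up to the constant in the exponent, since size $2^{O(n)}$ suffices on every vtree.

Gopalan et al. (2009) proved that deciding whether two solutions of a 3-CNF are connected is PSPACE-complete. For even $N$, they also constructed a 3-CNF with $N$ variables and $O(N^2)$ clauses whose solution graph is a path of length at least $2^{N/2}$. Theorem 4.3 with $m=(Nk)^4$ transfers both results.

**Corollary 4.8.** *There is $\epsilon>0$ such that the following hold for pairs of equivalent HMMs of size $O(n^3)$ on $n$ variables.*

1. *It is PSPACE-hard to distinguish whether rotations and swaps join their vtrees within size $O(n^3)$, or every such sequence reaches size $2^{n^\epsilon}$.*
2. *For infinitely many $n$, some pair can be joined within size $O(n^3)$, but every sequence that stays below size $2^{n^\epsilon}$ has length at least $2^{n^\epsilon}$.*

## 5 RELATED WORK

Fixing a vtree can force exponential size (Pipatsrisawat and Darwiche, 2010), and this occurs for every vtree (*A Tractable Circuit Zoo*, arXiv:2612.41599). Zhao et al. (2026) derive the hardness of restructuring from that of multiplication. These results measure the cost against the input alone. Algorithms that are polynomial in the input and output are known for OBDDs (Savický and Wegener, 1997) and for the tree decision diagrams of Capelli et al. (2026), as shown by Berkholz et al. (2026). De Colnet and Szeider (2026) study rotations and vtree change for tree tensor networks, and we claim no novelty for Proposition 4.2. To our knowledge, neither an output-sensitive hardness result nor a rotation barrier was known for PCs.

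The matrix $(|a\cap b|-1)^2$ is the standard separation between rank and nonnegative rank (de Wolf, 2003; Fiorini et al., 2015), and Loconte et al. (2024) applied it to PCs. Computing nonnegative rank exactly is NP-hard (Vavasis, 2009), but this leaves room for polynomial overhead. Theorem 3.1 is closer in form to the result of Atserias and Müller (2020) that short resolution proofs are hard to find, although the reduction is different.

Several of our tools come from earlier work. The encoding by power sums of Reed–Solomon symbols in Proposition 3.2 is not ours. We recall it from the polynomial-factor hardness proof for the closest vector problem (OpenAI, 2026), and we prove the version we need in full. Using noise to suppress dense Fourier characters is familiar from Håstad (2001) and Barta et al. (2020). Proposition 3.5 follows the direct-sum method of Bar-Yossef et al. (2004), with the conditioning of Braverman and Rao (2011). The telescoping in (2) resembles the simulation of resolution by Sherali–Adams proofs (Dantchev et al., 2009).

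## 6 DISCUSSION

We have shown that a small PC on the target vtree may be NP-hard to find, and may be unreachable through tractable intermediate vtrees. Both results apply to any method that preserves the support, including any pointwise multiplicative approximation. Our hard instances become easy with negative weights. Since signed circuits still support marginalization and multiplication on a shared vtree, they are a natural output format for restructuring.

Our arguments do not cover approximation in total variation distance, because they use assignments of very small probability. Whether such approximation permits output-sensitive restructuring remains open. The HMMs in Corollary 4.7 are not deterministic, and we do not know whether a barrier can separate two deterministic PCs. We have not optimized the small constants $c$ and $\epsilon$.

## References

- *A Tractable Circuit Zoo*. arXiv:2612.41599.
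- Atserias, A., Müller, M. (2020). Automating resolution is NP-hard. *JACM*.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R., Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- Barta, O., Ishai, Y., Ostrovsky, R., Wu, D. (2020). On succinct arguments and witness encryption from groups. *CRYPTO*.
- Berkholz, C., Micun, M., Razgon, I. (2026). Restructuring tree decision diagrams. arXiv:2609.21842.
- Braverman, M., Rao, A. (2011). Information equals amortized communication. *FOCS*.
- Capelli, F., Choi, Y., Mengel, S., Muñoz, M., Van den Broeck, G. (2026). A canonical generalization of OBDD. arXiv:2604.05537.
- Choi, A., Darwiche, A. (2013). Dynamic minimization of sentential decision diagrams. *AAAI*.
- Dantchev, S., Martin, B., Rhodes, M. (2009). Tight rank lower bounds for the Sherali–Adams proof system. *TCS*.
- Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *JACM*.
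- de Colnet, A., Szeider, S. (2026). Factor rank: a canonical algebraic generalization of tree decision diagrams. arXiv:2611.10842.
- de Wolf, R. (2003). Nondeterministic quantum query and communication complexities. *SICOMP*.
- Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *JACM*.
- Gopalan, P., Kolaitis, P., Maneva, E., Papadimitriou, C. (2009). The connectivity of Boolean satisfiability: computational and structural dichotomies. *SICOMP*.
- Håstad, J. (2001). Some optimal inapproximability results. *JACM*.
- Hoory, S., Linial, N., Wigderson, A. (2006). Expander graphs and their applications. *Bull. AMS*.
- Kaibel, V., Weltge, S. (2015). A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.*
- Loconte, L., et al. (2024). Subtractive mixture models via squaring: representation and learning. *ICLR*.
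- OpenAI (2026). Polynomial-factor hardness for the closest vector problem, in *Ten Advances in Mathematics and Theoretical Computer Science* (cited from memory).
- Pipatsrisawat, K., Darwiche, A. (2010). A lower bound on the size of decomposable negation normal form. *AAAI*.
- Poon, H., Domingos, P. (2011). Sum-product networks: a new deep architecture. *UAI*.
- Rudell, R. (1993). Dynamic variable ordering for ordered binary decision diagrams. *ICCAD*.
- Savický, P., Wegener, I. (1997). Efficient algorithms for the transformation between different types of binary decision diagrams. *Acta Informatica*.
- Schaefer, T. (1978). The complexity of satisfiability problems. *STOC*.
- Vavasis, S. (2009). On the complexity of nonnegative matrix factorization. *SIAM J. Optim.*
- Vergari, A., Choi, Y., Liu, A., Teso, S., Van den Broeck, G. (2021). A compositional atlas of tractable circuit operations for probabilistic inference. *NeurIPS*.
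- Zhang, H., Wang, B., Arenas, M., Van den Broeck, G. (2025). Restructuring tractable probabilistic circuits. *AISTATS*.
- Zhao, Z., Liu, X., Zhang, M., Liu, A. (2026). The expressivity boundary of probabilistic circuits: a comparison with large language models. arXiv:2605.12940.

# Supplementary Materials

## A ADDITIONAL PROOFS

### Proof of Proposition 3.2

**Construction.** Put $T=NK^2+2K$. Let $\mathbb F$ be the smallest extension of $\mathbb F_q$ with at least $N+8N^2KT^2$ elements. It has polynomial size and can be constructed by exhaustive search. Choose distinct $\zeta_1,\dots,\zeta_N\in\mathbb F$, and set
$$P=\mathbb F\setminus\{\zeta_1,\dots,\zeta_N\},\qquad\Sigma=[N]\times\{0,1\}\times\mathbb F.$$
A vector $\beta$ consists of tables $\beta^{i,\sigma}:P\times\mathbb F\to\mathbb F_q$, for $i\in[N]$ and $\sigma\in\{0,1\}$. It belongs to $\mathcal L$ if the following hold.

- **(a)** The table $\bar\beta=\beta^{i,0}+\beta^{i,1}$ is the same for all $i$.
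- **(b)** For each triple $\{i,j,l\}$ of $F$, we have $\beta^{i,1}+\beta^{j,1}+\beta^{l,1}=\bar\beta$.
- **(c)** For all $i,\sigma$ and $0\le j\le T$, the function
$$z\mapsto\sum_{w\in\mathbb F}\beta^{i,\sigma}(z,w)\Big(\frac{w-\sigma}{z-\zeta_i}\Big)^j$$
agrees on $P$ with a polynomial over $\mathbb F$ of degree at most $jN$. Here $0^0=1$.

These conditions are $\mathbb F_q$-linear, so Gaussian elimination gives a basis of $\mathcal L$. By (c) with $j=0$, the value $\lambda(\beta)=\sum_w\bar\beta(z,w)$ does not depend on $z$.

**Satisfiable case.** Given a solution $\alpha$, let $A$ be the polynomial of degree less than $N$ with $A(\zeta_i)=\alpha_i$. Set $\beta^{i,\alpha_i}(z,w)=\mathbb 1[w=A(z)]$ and $\beta^{i,1-\alpha_i}=0$. Conditions (a) and (b) are immediate. Condition (c) holds because $Z-\zeta_i$ divides $A(Z)-\alpha_i$. Each block has $N$ ones, and $\lambda(\beta)=1$.

**Unsatisfiable case.** Call $z$ *sparse* if its block has at most $K$ nonzero entries. Suppose that $\lambda(\beta)\ne0$ and that more than half of the points are sparse. We construct a solution of $F$.

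*Step 1: each table lies on a curve.* Fix $i$ and $\sigma$. Let $k\le K$ be the largest support size of $\beta^{i,\sigma}(z,\cdot)$ at a sparse point, and assume $k\ge1$. Let $S_0,\dots,S_T\in\mathbb F[Z]$ be the polynomials from (c), and put $v_j=(S_j,\dots,S_{j+k-1})$.

Let $H(Z)$ be the determinant with rows $v_0,\dots,v_{k-1}$. Its degree is at most $NK^2$. At a point with support size exactly $k$, this matrix has the form $A\Lambda A^\top$, with $A$ an invertible Vandermonde matrix and $\Lambda$ an invertible diagonal matrix. Hence $H\ne0$.

The quotient of $\mathbb F[Z]^k$ by the submodule generated by $v_0,\dots,v_{k-1}$ has dimension $\deg H$ over $\mathbb F$, by the Smith normal form. The vectors $v_k,\dots,v_{k+\deg H}$ are defined, by the choice of $T$, and their images in the quotient are linearly dependent over $\mathbb F$. This gives a relation
$$\sum_{j=0}^Jc_jv_j=0,\qquad c_J=1,\qquad k\le J\le T,$$
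where $c_j\in\mathbb F$ for $j\ge k$ and $c_j\in\mathbb F[Z]$ for $j<k$. By Cramer's rule, $\deg c_j\le NKT$.

Evaluate the relation at a sparse point $z$, writing $y_w=(w-\sigma)/(z-\zeta_i)$:
$$\sum_w\beta^{i,\sigma}(z,w)\Big(\sum_jc_j(z)y_w^j\Big)y_w^u=0\qquad(0\le u<k).$$
At most $k$ terms are nonzero, and the $y_w$ are distinct. By invertibility of Vandermonde matrices, the inner sum vanishes for every $w$ in the support. Define
$$C_{i,\sigma}(Z,Y)=\sum_{j=0}^Jc_j(Z)(Z-\zeta_i)^{J-j}(Y-\sigma)^j.$$
This polynomial vanishes at $(z,w)$ whenever $z$ is sparse and $\beta^{i,\sigma}(z,w)\ne0$. It is monic of degree $J\le T$ in $Y$, has degree at most $2NKT$ in $Z$, and satisfies $C_{i,\sigma}(\zeta_i,Y)=(Y-\sigma)^J$.

*Step 2: opposite tables rarely meet.* Call a sparse point $z$ *bad for $i$* if $\beta^{i,0}(z,\cdot)$ and $\beta^{i,1}(z,\cdot)$ have intersecting supports. If either table vanishes at all sparse points, no point is bad for $i$.

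Otherwise, every bad point is a root of the resultant of $C_{i,0}$ and $C_{i,1}$ with respect to $Y$. At $Z=\zeta_i$ these monic polynomials are powers of $Y$ and $Y-1$, so the resultant is nonzero. Its degree is at most $4NKT^2$.

Over all $i$, at most $4N^2KT^2\le|P|/2$ points are bad. Some sparse point $z$ is therefore bad for no $i$.

*Step 3: reading a solution.* Since $\lambda(\beta)\ne0$, there is $w$ with $\bar\beta(z,w)\ne0$. By (a) and the choice of $z$, each ratio $\alpha_i=\beta^{i,1}(z,w)/\bar\beta(z,w)$ is $0$ or $1$. By (b), the number of ones in each triple is $1$ modulo $q$. Since $q\ge3$, it is exactly one. Thus $\alpha$ satisfies $F$. ∎

### Proof of Proposition 4.2

For a set $A$ of variables, let $\mathrm{rk}(A)$ be the dimension of the span of the functions obtained from $f$ by fixing all variables outside $A$. The expansion in Proposition 2.4 shows that every scope of $V$ or $W$ has rank at most $S$.

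Conversely, suppose that all scopes of a vtree have rank at most $r$. The span at a node lies in the tensor product of the spans at its children. Choosing a basis at each node thus gives a signed circuit of size $O(nr^3)$.

We have $\mathrm{rk}(A\cap B)\le\mathrm{rk}(A)\,\mathrm{rk}(B)$. Indeed, the restrictions of $f$ to $A$ are spanned by $\mathrm{rk}(A)$ of them, and each of these has rank at most $\mathrm{rk}(B)$ between $A\cap B$ and $A\setminus B$. Rank is invariant under complementation, so the same bound holds for unions.

Let $l$ and $r$ be the children of the root of $W$. Working upwards through $V$, rearrange the subtree at each node $v$ into the restrictions of $V$ to $\mathbf X_v\cap\mathbf X_l$ and $\mathbf X_v\cap\mathbf X_r$, omitting an empty part. Once the children of $v$ have this form, this rearranges at most four subtrees and takes $O(1)$ rotations and swaps. After reaching the root, recurse inside $\mathbf X_l$ and $\mathbf X_r$.

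The process ends at $W$ after $O(n^2)$ moves. Every intermediate scope is a union of at most four sets $\mathbf X_v\cap\mathbf X_w$, with $v\in V$ and $w\in W$. Its rank is therefore at most $S^8$. ∎
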